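# A Direct Completeness Proof for Two Modal Logics of Fuzzy Possibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Hájek, Harmancová, Esteva, Garcia and Godo reduced the comparison of possibilities of fuzzy propositions to two modal logics over finitely valued Łukasiewicz logic, MVS5 and MVKD45, and showed that both are complete. This paper gives a simpler proof of the two completeness theorems. The countermodel is written down explicitly from one propositional valuation, and a single truth-table lemma replaces the construction of witnessing theories in both logics. The proof also shows that one of the two special axioms of MVKD45 is redundant, and that both can be exchanged for axioms that do not mention elementary conjunctions.

## 1 INTRODUCTION

A statement may be vague and uncertain at the same time. Possibility theory handles this by giving each world a degree of possibility, and each proposition a degree of truth at each world. Following [Zadeh, 78], the possibility of the proposition is the largest value reached by the minimum of these two degrees. In [Hájek et al., 94], called *the source* below, this notion is studied over $n$-valued Łukasiewicz logic. A comparative logic $QFL_2$ is interpreted there in many-valued versions MVS5 and MVKD45 of the logics of knowledge and belief. The main results are the completeness theorems for these two systems (Theorem 4.3 and Corollary 5.10 of the source).

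The proofs sketched in the source use complete theories of Boolean formulas as worlds. For each formula $\Diamond C$ a witnessing theory has to be found. This takes derived modal theorems, a consistency argument and an extension to a complete theory, and it is done separately for each logic. Similar techniques are used in [Bou, Esteva & Godo, 15] for finite MTL-chains and a different possibilistic semantics. In [Hansoul & Teheux, 06] and, for Gödel logic, in [Rodriguez et al., 22], the worlds of the canonical model are valuations satisfying all theorems, and again one has to prove that enough of them exist. See also [Blondeel et al., 15] for related logics of belief and [Busaniche et al., 24] for an algebraic approach.

In the present paper the worlds are given in advance. We take one valuation $h$ that satisfies the theorems and refutes a given formula. We keep its values on modal formulas and let its values on atoms vary freely. The Main Lemma 4.3 says that $h(\Box A)=1$ exactly when $A$ is true in all variants of positive possibility, and each direction is one finite truth-table entailment. Both completeness theorems follow in a few lines. The class of Boolean formulas, the equivalence of complete theories and the two witness constructions (Corollary 4.10 and Lemma 5.7 of the source) are no longer needed. Compactness is used once, to obtain $h$. No result of the source is assumed.

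Several ingredients are borrowed. Reading the possibility of a world from the formula $\Diamond E$, where $E$ describes the world, is due to the source. Treating modal formulas as propositional variables and fixing one refuting valuation is standard; see [Rodriguez et al., 22]. The set $\{A\mid h(\Box A)=1\}$ and the passage from degree 1 to other degrees by thresholds appear in [Hansoul & Teheux, 06]. In two-valued logic, valuations with a fixed modal part are the autoepistemic interpretations of [Moore, 85]. For two-valued languages without nested modalities, a model is read off a single valuation in [Banerjee & Dubois, 14] and [Dubois, Prade & Schockaert, 17]. Our contribution is to make this direct method work for the nested, many-valued systems of the source.

Section 2 collects the propositional tools. Section 3 presents the two logics, states the theorem and checks soundness. Section 4 proves the Main Lemma and the completeness of MVS5. Section 5 deals with MVKD45 and $QFL_2$, and Section 6 contains some final remarks.

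## 2 THE PROPOSITIONAL CALCULUS AND ITS VALUATIONS

Throughout, $n\ge2$ and $Values=\{0,\frac1{n-1},\dots,1\}$. Formulas are built from a non-empty set $Atom$ by $\neg$, $\to$ and $\Box$. We write $\Diamond A$ for $\neg\Box\neg A$.[^1] A formula of the form $\Box A$ is called *boxed*. Connectives and their truth functions are denoted by the same symbols:

$$\neg x=1-x,\qquad x\to y=\min(1,1-x+y).$$

The connectives $\wedge$ (minimum), $\vee$ (maximum), $\leftrightarrow$, $True$ and $x\,\&\,y=\max(0,x+y-1)$ are defined as usual.

A *valuation* is a map $g$ from formulas to $Values$ that respects $\neg$ and $\to$. Its values on atoms and boxed formulas can be chosen freely, and they determine it. It *satisfies* $A$ if $g(A)=1$. A set $\Delta$ *entails* $A$ if every valuation satisfying all members of $\Delta$ satisfies $A$. A *tautology* is a formula satisfied by every valuation.

Like the source, we rely on two classical facts about the propositional logic $L_n$ (see [Gottwald, 01]).

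- $L_n$ has an axiomatization by schemata, with modus ponens as its only rule, that proves exactly the tautologies. We may therefore take all tautologies as propositional axioms.
- For each $i\in Values$ there is a definable connective $(i)$ such that $(i)A$ has value 1 when $A$ has value $i$, and value 0 otherwise.

We write $(\ge i)A$ for $\bigvee_{j\ge i}(j)A$, and similarly $(\le i)A$ and $(>0)A$. A set of formulas is *closed* if it contains all tautologies and is closed under modus ponens.

**Lemma 2.1** *Let $\Gamma$ be closed.*

*(a) If a finite subset of $\Gamma$ entails $A$, then $A\in\Gamma$.*

*(b) If $A\notin\Gamma$, then some valuation satisfies $\Gamma$ but not $A$.*

*Proof:* (a) List the finite subset as $B_1,\dots,B_k$, with each member occurring $n-1$ times. Under a valuation $g$, the formula $B_1\to(\dots\to(B_k\to A))$ has value $\min\bigl(1,\,g(A)+\sum_r(1-g(B_r))\bigr)$. Either $g(A)=1$, or some member is not satisfied and its copies contribute at least 1 to the sum. So the formula is a tautology, and modus ponens gives $A\in\Gamma$.

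(b) The valuations form a power of the finite set $Values$, hence a compact space. Each of the conditions $g(A)<1$ and $g(B)=1$, for $B\in\Gamma$, depends on finitely many coordinates. By (a), any finitely many of them can be met together. Hence all of them can. ∎

[^1]: The source introduces $\Box$ as the dual of $\Diamond$ and treats the two as interdefinable. If $\Diamond$ is taken as primitive, then $\Diamond A\leftrightarrow\neg\Box\neg A$ must be counted among the axioms, as in classical modal logic. Our proof then applies with the formulas $\Diamond A$ in the role of boxed formulas, since this axiom transfers Lemma 4.2 from $\Box\neg A$ to $\Diamond A$.

## 3 POSSIBILISTIC MODELS AND THE TWO AXIOM SYSTEMS

A *possibilistic model* is a triple $\langle W,\Vdash,\pi\rangle$, where $W\ne\emptyset$, $\Vdash$ maps $Atom\times W$ to $Values$, and $\pi:W\to Values$ has maximum 1. At each world $w$, truth is the valuation $\|\cdot\|_w$ given by $\|q\|_w={\Vdash}(q,w)$ for atoms and by

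$$\|\Box A\|_w=\min_{v\in W}\bigl((1-\pi(v))\vee\|A\|_v\bigr).$$

Thus $\|\Diamond A\|_w=\max_v(\pi(v)\wedge\|A\|_v)$. These two values do not depend on $w$, so we omit the index. An *MVS5-model* is a model in which $\pi$ is constantly 1. A formula is *valid* in a model if it has value 1 at every world.

Both logics have the tautologies as axioms. Their rules are modus ponens, necessitation (from $A$ infer $\Box A$) and the rule leading from $A$ to $(1)A$.

**Definition 3.1** *The modal axioms of MVS5 are:*

- (K) $\ \Box(A\to B)\to(\Box A\to\Box B)$
- (T) $\ \Box A\to A$
- (4) $\ \Box A\to\Box\Box A$
- (5) $\ \Diamond A\to\Box\Diamond A$
- (F) $\ (\ge i)\Box A\leftrightarrow\Box(\ge i)A$

When $Atom$ is finite, each map $w:Atom\to Values$ is described by a *maximal elementary conjunction* (m.e.c.)

$$E_w=\bigwedge_{q\in Atom}(w(q))\,q .$$

A valuation gives $E_w$ the value 1 if it agrees with $w$ on the atoms, and the value 0 otherwise.

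**Definition 3.2** *The modal axioms of MVKD45 are (K) and the following, where $E$ ranges over the m.e.c.'s:*

- $\Box A\leftrightarrow\Box\Box A$, $\quad\Diamond A\leftrightarrow\Box\Diamond A$, $\quad(j)\Diamond A\leftrightarrow\Box(j)\Diamond A$
- (I) $\ (j)\Box A\leftrightarrow\Box(j)\Box A$
- (D) $\ (1)\Diamond True$
- (E1) $\ ((j)\Diamond A\wedge E)\to(\le j)(A\wedge\Diamond E)$
- (E2) $\ (j)\Diamond A\to\bigvee_E(>0)\Diamond\bigl(E\wedge(j)(A\wedge\Diamond E)\bigr)$, *for* $j>0$

(E1) and (E2) are the axioms numbered (1) and (2) in the source, and they presuppose that $Atom$ is finite. If it is infinite, we postulate them for the m.e.c.'s over each finite set of atoms containing those of $A$.

**Theorem 3.3** *(Completeness). For every $n\ge 2$ and every formula $A$:*

*(a) $MVS5\vdash A$ iff $A$ is valid in all MVS5-models;*

*(b) $MVKD45\vdash A$ iff $A$ is valid in all possibilistic models.*

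The implications from right to left are Corollaries 4.4 and 5.2. The other two are checked now.

**Lemma 3.4** *Each of the two logics is sound for its models.*

*Proof:* Tautologies are valid and the rules preserve validity. For (K), fix $w$ and put $a=\|A\|_w$, $b=\|B\|_w$ and $c=1-\pi(w)$. Then

$$\|\Box(A\to B)\|\ \&\ \|\Box A\|\ \le\ (c\vee(a\to b))\ \&\ (c\vee a)\ \le\ c\vee b,$$

because either one factor equals $c$ or the product is $(a\to b)\,\&\,a\le b$. Taking the minimum over $w$ gives (K).

If $B$ has the same value $b$ at all worlds, then $\|\Box B\|=\|\Diamond B\|=b$, since $\max\pi=1$. This gives (4), (5), (I), (D) and the three unlabelled axioms. In an MVS5-model $\Box$ is a plain minimum, which gives (T) and (F).

Finally, let $E$ be the m.e.c. true at $w$. All worlds satisfying $E$ give $A$ the same value, so

$$\|A\wedge\Diamond E\|_w=\max\{\pi(v)\wedge\|A\|_v \mid \|E\|_v=1\}\le\|\Diamond A\|.$$

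This gives (E1). If $\|\Diamond A\|=j>0$, choose $w$ with $\pi(w)\wedge\|A\|_w=j$. Then equality holds above, so $E\wedge(j)(A\wedge\Diamond E)$ is true at $w$. As $\pi(w)>0$, this gives (E2). ∎

## 4 THE MODEL OF A VALUATION AND THE LOGIC MVS5

Let $L$ be one of the two logics and let $A_0$ be a formula it does not prove. We may assume that $Atom$ is finite. Otherwise we keep only the atoms of $A_0$: the formula remains unprovable, and a countermodel can be extended to the other atoms arbitrarily.

By Lemma 2.1(b) there is a valuation $h$ that satisfies all theorems of $L$ and has $h(A_0)<1$. It remains fixed from now on.

**Definition 4.1** *Let $W$ be the set of all maps $w:Atom\to Values$, and put ${\Vdash}(q,w)=w(q)$. For $w\in W$, let $h_w$ be the valuation that agrees with $w$ on atoms and with $h$ on boxed formulas. Put*

$$\pi(w)=h(\Diamond E_w),\qquad S=\{w\in W\mid\pi(w)>0\},\qquad\Gamma=\{A\mid h(\Box A)=1\}.$$

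Each $h_w$ agrees with $h$ on the formulas $\Diamond A$ too, and $h=h_u$, where $u$ is the restriction of $h$ to $Atom$. The set $\Gamma$ contains all theorems by necessitation, and it is closed by (K). Since $\pi(w)=1-h(\Box\neg E_w)$, we have

$$w\notin S\quad\text{iff}\quad\neg E_w\in\Gamma .$$

Necessitation and (K) also give *monotonicity*: if $B\to A$ is a theorem, so are $\Box B\to\Box A$ and $\Diamond B\to\Diamond A$. Applied to $A$ and $\neg\neg A$, this shows that $\Diamond\neg A\leftrightarrow\neg\Box A$ is a theorem.

**Lemma 4.2** *If $h(\Box A)=j$, then $(j)\Box A\in\Gamma$.*

*Proof:* In MVKD45 this is immediate from (I). In MVS5 we have $h(\Diamond\neg A)=1-j$, so axioms (4) and (5) give $h(\Box\Box A)\ge j$ and $h(\Box\Diamond\neg A)\ge1-j$. By (F), both $(\ge j)\Box A$ and $(\ge1-j)\Diamond\neg A$ belong to $\Gamma$. Together with the theorem $\Diamond\neg A\leftrightarrow\neg\Box A$ they entail $(j)\Box A$, and Lemma 2.1(a) applies. ∎

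**Lemma 4.3** *(Main Lemma) For every formula $A$,*

$$h(\Box A)=1\quad\text{iff}\quad h_w(A)=1\text{ for all }w\in S.$$

*Dually, $h(\Diamond A)>0$ iff $h_w(A)>0$ for some $w\in S$.*

*Proof:* Let $\Delta$ consist of the formulas $(j)M$, where $M$ is a boxed subformula of $A$ and $j=h(M)$. By Lemma 4.2, $\Delta$ is a finite subset of $\Gamma$. Any valuation that satisfies $\Delta$ and agrees with $w$ on the atoms gives $A$ the value $h_w(A)$. We apply Lemma 2.1(a) twice.

If $h_w(A)=1$ for all $w\in S$, then $\Delta\cup\{\neg E_w\mid w\notin S\}$ entails $A$. Hence $A\in\Gamma$.

If $A\in\Gamma$ and $h_w(A)<1$, then $\Delta\cup\{A\}$ entails $\neg E_w$. Hence $\neg E_w\in\Gamma$, that is, $w\notin S$.

The dual statement is the first one applied to $\neg A$. ∎

**Corollary 4.4** *If $L$ is MVS5, then $A_0$ fails in the MVS5-model with set of worlds $S$ and with $\Vdash$ as above.*

*Proof:* By (T), $h(\Box\neg E_u)\le h(\neg E_u)=0$, so $u\in S$. By (F) and the Main Lemma, for all $A$ and $i$,

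$$h(\Box A)\ge i\quad\text{iff}\quad h(\Box(\ge i)A)=1\quad\text{iff}\quad h_w(A)\ge i\text{ for all }w\in S.$$

So $h(\Box A)=\min_{w\in S}h_w(A)$. The valuations $h_w$, $w\in S$, thus obey all the recursive clauses defining $\|\cdot\|_w$, and therefore coincide with them. In particular $\|A_0\|_u=h(A_0)<1$. ∎

## 5 THE BELIEF LOGIC MVKD45 AND THE COMPARATIVE LOGIC $QFL_2$

Now let $L$ be MVKD45, and keep the notation of Section 4.

**Lemma 5.1** *For every formula $A$, $\ h(\Diamond A)=\max_{w\in W}(\pi(w)\wedge h_w(A))$.*

*Proof:* We first show that, for every formula $B$,

$$h(\Diamond B)>0\quad\text{implies}\quad h(\Diamond B)=\pi(v)\wedge h_v(B)\ \text{ for some }v.\tag{$*$}$$

Let $j=h(\Diamond B)>0$. By (E2) there is $v$ such that $h(\Diamond C)>0$, where $C$ is $E_v\wedge(j)(B\wedge\Diamond E_v)$. By the Main Lemma, $h_w(C)>0$ for some $w$. The first conjunct forces $w=v$, and the second then says that $h_v(B)\wedge\pi(v)=j$. This proves $(*)$.

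Taking $B=A$ gives the inequality $\le$. For the converse, let $\pi(w)\wedge h_w(A)>0$ and take $B=A\wedge E_w$. The Main Lemma gives $h(\Diamond B)>0$. Since $h_v(B)=0$ for $v\ne w$, $(*)$ and monotonicity yield $\pi(w)\wedge h_w(A)=h(\Diamond B)\le h(\Diamond A)$. ∎

**Corollary 5.2** *$\langle W,\Vdash,\pi\rangle$ is a possibilistic model in which $A_0$ fails.*

*Proof:* Since $h(\Box A)=1-h(\Diamond\neg A)$, Lemma 5.1 gives

$$h(\Box A)=\min_{w\in W}\bigl((1-\pi(w))\vee h_w(A)\bigr).\tag{$**$}$$

For $A=\neg True$ the left side is 0 by (D), so $\max\pi=1$. By $(**)$ the valuations $h_w$ obey all the clauses defining $\|\cdot\|_w$. Hence $\|A_0\|_u=h(A_0)<1$. ∎

This completes the proof of Theorem 3.3. Two further results follow easily.

The first concerns $QFL_2$. This logic has a binary modality $\lhd$ in place of $\Box$. It is interpreted in possibilistic models by $\|A\lhd B\|=\Pi(A)\to\Pi(B)$, where $\Pi(A)=\max_w(\pi(w)\wedge\|A\|_w)$. Let $p$ be a new atom. The two translations of the source fix the atoms, commute with the connectives, and put

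$$(A\lhd B)^\circ=\Diamond A^\circ\to\Diamond B^\circ,\qquad(A\lhd B)^*=\Diamond(p\wedge A^*)\to\Diamond(p\wedge B^*).$$

The argument for their faithfulness is that of the source.

**Theorem 5.3** *A formula $A$ of $QFL_2$ is valid in all possibilistic models iff $MVKD45\vdash A^\circ$, and also iff $MVS5\vdash(1)\Diamond p\to A^*$.*

*Proof:* By induction, $A$ and $A^\circ$ have the same values in every possibilistic model. Putting $\|p\|_w=\pi(w)$ identifies the possibilistic models with those MVS5-models over $Atom\cup\{p\}$ in which $\|\Diamond p\|=1$, and then $A$ and $A^*$ have the same values. In the remaining MVS5-models, $(1)\Diamond p$ has value 0. Now apply Theorem 3.3. ∎

The second result concerns the first question in Section 6 of the source. It asks for axioms that replace (E1) and (E2) and avoid m.e.c.'s, and it mentions the schema (F′) below. Adding the usual conjunction law for necessity measures is enough. For related axiomatizations in a language with truth constants, see [Flaminio, Godo & Marchioni, 11].

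**Theorem 5.4** *The theorems of MVKD45 do not change if (E1) and (E2) are replaced by*

- (C) $\ (\Box A\wedge\Box B)\to\Box(A\wedge B)$
- (F′) $\ (\ge i)\Box A\leftrightarrow(\ge i)\Box(\ge i)A$

*Proof:* (C) is valid because $\vee$ distributes over $\wedge$. For (F′), observe that $\|\Box A\|\ge i$ iff every $w$ has $1-\pi(w)\ge i$ or $\|A\|_w\ge i$. This condition is unchanged when $A$ is replaced by $(\ge i)A$. So the new system is sound.

For completeness, let $L$ be the new system. It contains (K) and (I), so Definition 4.1 and Lemmas 4.2 and 4.3 apply. As it also contains (D), it suffices to prove $(**)$.

Fix $A$ and $i$, and let $X=\{w\mid h_w(A)<i\}$. The formulas $(\ge i)A$ and $B=\bigwedge_{w\in X}\neg E_w$ agree under every $h_w$. (An empty conjunction is $True$ and an empty minimum is 1.) By the Main Lemma, both implications between them lie in $\Gamma$. Using (K), and then (C) and monotonicity, we get

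$$h(\Box(\ge i)A)=h(\Box B)=\min_{w\in X}(1-\pi(w)).$$

By (F′), therefore, $h(\Box A)\ge i$ iff every $w$ has $1-\pi(w)\ge i$ or $h_w(A)\ge i$. Since $i$ is arbitrary, $(**)$ follows. ∎

## 6 CONCLUDING REMARKS

Both completeness theorems come from one observation: once the values of the boxed formulas are fixed, the formulas $A$ with $h(\Box A)=1$ are recognized by a finite truth table. We add three comments.

(1) Apart from tautologies, modus ponens and necessitation, the proof for MVKD45 used only (K), (D), (E2) and the left-to-right half of (I). Hence (E1) and the other modal axioms are derivable from these. In neither logic is the rule from $A$ to $(1)A$ needed to derive theorems.

(2) The hypothesis $h(A_0)<1$ played no part in the construction. So, over $m$ atoms, every valuation that satisfies the theorems of either logic is the truth function of a world in a model of that logic with at most $n^m$ worlds.

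(3) The finiteness of $Values$ is used in Lemma 2.1, in the connectives $(i)$ and in the finiteness of $W$. Nothing is claimed here about real-valued Łukasiewicz logic.
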